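# Limits of Trilinear Parameterization for Rank and Nuclear Norm Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties that combine a weighted nuclear norm with a rank term, with non-decreasing weights, can be moved from the singular values of a matrix to the columns of a bilinear factorization without any loss. We show that this fails for three factors, even approximately. Apply the quadratic envelope of $a\|\mathbf{x}\|_1+b\operatorname{card}(\mathbf{x})$, where $a>0$, to the norms of the terms in the best factorization of a real third order tensor $X$. Over tensors of all sizes, the supremum of the ratio between this value and $a\|X\|_*+b\operatorname{rank}(X)$ is exactly $1+2\sqrt b/a$. For matrices the ratio is at most one. We prove a corresponding sharp bound for non-separable weights.

The obstruction grows polynomially with the dimension. For every $c<1/8$ and all large $d$, we construct a tensor with smallest side $d$ that has no factorization within a factor $d^c$ of both its rank and its nuclear norm. Models within these two budgets have relative error tending to one. For $d\times d\times d$ tensors the same holds with $c=1/16$.

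## 1. Introduction

A low rank model can be estimated by penalizing the singular values of an unknown matrix $X$, or by optimizing over the factors in $X=BC^T$. Valtonen Örnhag, Iglesias and Olsson [19] showed that these two options agree for a large class of regularizers. For non-negative and non-decreasing sequences $(a_i)$ and $(b_i)$, they consider

$$h(\mathbf{x})=\sum_{i=1}^{\operatorname{card}(\mathbf{x})}\big(a_i|x_{[i]}|+b_i\big),\qquad r_h=\big(h+\|\cdot\|^2\big)^{**}-\|\cdot\|^2. \tag{1}$$

Here $x_{[i]}$ is the entry of $i$th largest magnitude, and $r_h\le h$ is the quadratic envelope of $h$ [2, 20]. Their main theorem is the identity

$$\min_{X=BC^T} r_h(\boldsymbol\gamma(B,C))=r_h(\boldsymbol\sigma(X)),\qquad \gamma_i(B,C)=\frac{\|B_i\|^2+\|C_i\|^2}{2}. \tag{2}$$

Thus one factorization, the balanced SVD, is optimal for all $h$ simultaneously.

The left hand side of (2) only involves column norms, and can be written down for any number of factors. This makes it attractive for tensors, where there is no SVD to fall back on. One cannot expect an exact identity in that setting, since the shortest factorization of a tensor need not have the smallest norms. An approximate version would be almost as useful, however. It would guarantee that a tensor with low rank and small nuclear norm receives a small penalty, provided that the factors are given some extra columns.

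In this paper we prove that no such version holds with an absolute constant. We determine the worst case loss exactly in terms of the weights, and show that it can be polynomial in the dimension.

### 1.1. Framework and Contributions

All tensors are real and of order three. A factorization of *length* $N$ is an expression

$$X=[\![A,B,C]\!]=\sum_{i=1}^N A_i\otimes B_i\otimes C_i,\qquad \gamma_i=\frac{\|A_i\|^3+\|B_i\|^3+\|C_i\|^3}{3}, \tag{3}$$

and its *weight* is $\sum_i\gamma_i$. As for matrices, $\gamma_i$ is at least the Frobenius norm of the $i$th term, with equality after rescaling the columns. This is the only property of $\gamma_i$ that we use. The smallest possible length is $\operatorname{rank}(X)$, and the smallest possible weight is the nuclear norm $\|X\|_*$. The trilinear penalty is

$$\mathcal R_h(X)=\inf_{X=[\![A,B,C]\!]} r_h(\boldsymbol\gamma). \tag{4}$$

The length is unrestricted in (4), so the sequences in (1) are taken to be infinite.

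We say that $h$ has *constant weights* if $a_i\equiv a$ and $b_i\equiv b$. In this case the regularizer that $h$ is meant to model is

$$\mathcal H(X)=a\|X\|_*+b\operatorname{rank}(X). \tag{5}$$

For matrices, (2) shows that the factorized penalty never exceeds $\mathcal H$. For tensors this remains true if $a=0$ or $b=0$. The question is what happens when the two terms are combined.

We prove the following.

i) For constant weights with $a>0$, the supremum of $\mathcal R_h/\mathcal H$ over non-zero tensors of all sizes is exactly $1+2\sqrt b/a$. This follows from a sharp bound for non-separable weights, see Theorem 1.

ii) Among tensors with smallest side $d$, and over all $a,b>0$, the worst ratio lies between $d^{1/8-o(1)}$ and $2d$. The examples admit no useful approximation whose length and weight are both close to optimal, see Theorem 2.

iii) When $\sqrt b/a$ is large, there are denoising problems in which the trilinear objective is minimized only by zero, although the exact data has a much smaller intended objective, see Theorem 3.

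### 1.2. Related Work

The identity (2) extends the variational form of the nuclear norm [16], as well as its versions for separable concave penalties [21] and weighted nuclear norms [10]. Homogeneous factor penalties for tensors were studied by Haeffele and Vidal [9].

It is known that rank and nuclear norm can favour different factorizations. Derksen [6] computed the nuclear norm of the matrix multiplication tensor and observed that Strassen's factorization has weight $12+2\sqrt2$, whereas the minimum is $8$. Friedland and Lim [8] studied the length of factorizations of exactly minimal weight. Dai and Lim [3] interpret length and weight as the speed and the numerical stability of a bilinear algorithm, and note that a simultaneous optimum need not exist. Dumas *et al.* [7] optimize such growth factors over variants of Strassen's algorithm. These results do not exclude a factorization that is within a constant factor of both optima.

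The closest lower bounds come from border rank. Near a tensor whose rank exceeds its border rank, all factorizations that are too short have diverging weight [5]. This obstruction disappears once the length may grow by the ratio of the two ranks. The largest published ratio that we know of for order three is $3-o(1)$, over $\mathbb C$ [22]. Such examples also have good approximations of bounded weight. Our lower bound survives a polynomial increase in both length and weight, and any fixed relative error below one.

Our proof uses a linear map that sends every rank one tensor to a matrix of low rank plus a matrix of small norm. Arguments that combine rank and norm in this way appear in lower bounds for circuits with bounded coefficients, see Raz [15]. Our short factorizations adapt Pan's trilinear aggregation [13]. Aggregation for tensor contractions is developed in [18, 17].

## 2. Overview of the Approach

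We first show that a factorization with small $r_h(\boldsymbol\gamma)$ has moderate weight and few large terms. We then construct a low rank tensor for which such large terms are of almost no use. Nearly all of the tensor must therefore be carried by small terms, and on these $r_h$ has its steepest slope.

### 2.1. Bounds on the Relaxation

For $\beta\ge0$ let

$$\psi_\beta(x)=\begin{cases}\beta|x|-x^2, & |x|\le\beta/2,\\ \beta^2/4, & |x|>\beta/2.\end{cases} \tag{6}$$

This is the usual envelope of a soft rank penalty. The function $\psi_\beta(x)+x^2$ is convex.

**Lemma 1.** *For every $\mathbf x\in\mathbb R^N$ the following hold.*

*(a) $r_h(\mathbf x)\ge a_1\|\mathbf x\|_1$.*

*(b) If $\beta\le a_{k+1}+2\sqrt{b_{k+1}}$, then $r_h(\mathbf x)\ge\sum_i\psi_\beta(x_i)-k\beta^2/4$.*

*(c) For constant weights, $r_h(\mathbf x)\ge a\|\mathbf x\|_1+\sum_i\psi_{2\sqrt b}(x_i)$.*

*(d) If $a_i\le a$ and $b_i\le b$ for all $i$, then $r_h(\mathbf x)\le(a+2\sqrt b)\|\mathbf x\|_1$.*

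*Proof.* If $f\le h$ and $f+\|\cdot\|^2$ is finite and convex, then $f\le r_h$ by (1). The right hand sides of (a)–(c) have this convexity property, and those of (a) and (c) are clearly at most $h$. For (b), let $i>k$ and $0<x\le\beta/2$. Then

$$a_ix+b_i\ge(a_i+2\sqrt{b_i})x-x^2\ge\psi_\beta(x).$$

The inequality $a_ix+b_i\ge\psi_\beta(x)$ extends to $x>\beta/2$, where $\psi_\beta$ is constant. Each of the $k$ largest entries contributes at most $\beta^2/4$ to $\sum_i\psi_\beta(x_i)$. Hence the right hand side of (b) is also at most $h$.

For (d), define a random vector $\mathbf y$ with mean $\mathbf x$. If $|x_i|\ge\sqrt b$, let $y_i=x_i$. Otherwise let $y_i=\operatorname{sign}(x_i)\sqrt b$ with probability $|x_i|/\sqrt b$, and $y_i=0$ with the remaining probability. In both cases

$$\mathbb E\big[a|y_i|+b\,\mathbf 1_{y_i\ne0}+y_i^2\big]\le(a+2\sqrt b)|x_i|+x_i^2.$$

Jensen's inequality gives $r_h(\mathbf x)+\|\mathbf x\|^2\le\mathbb E[h(\mathbf y)+\|\mathbf y\|^2]$, and (d) follows. □

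### 2.2. A Restricted Matrix Product

Choose positive integers $t,D,m$, and put $n=tD$ and $\Delta=nDm$. Throughout we assume that

$$t\ge16,\qquad D\ge16\ln n. \tag{7}$$

In Section 3.1 we recall why there are then matrices $E_1,\dots,E_n\in\mathbb R^{n\times D}$ such that

$$E_j^TE_j=I,\qquad \big\|[E_j]_{j\in J}\big\|\le5\quad\text{whenever }|J|\le t. \tag{8}$$

The norm in (8) is the operator norm of the horizontal concatenation. Let $e_{pq}$ denote a matrix unit of the appropriate size. Our tensor is

$$T=\sum_{j=1}^n\sum_{p=1}^D\sum_{q=1}^m e_{pj}\otimes e_{qj}\otimes E_je_{pq}\ \in\ \mathbb R^{D\times n}\otimes\mathbb R^{m\times n}\otimes\mathbb R^{n\times m}, \tag{9}$$

where each factor space has the Frobenius norm. Its size is $nD\times nm\times nm$. If $U_j$ and $V_j$ denote the columns of $U$ and $V$, then

$$\langle T,U\otimes V\otimes W\rangle=\sum_{j=1}^n(E_jU_j)^TWV_j=\operatorname{tr}(\tilde U^TWV), \tag{10}$$

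where $\tilde U=[E_1U_1,\dots,E_nU_n]$. Thus $T$ is the matrix multiplication tensor $\langle n,n,m\rangle$, with each column of one input restricted to its own subspace. Substituting $\tilde U$ into a factorization of that tensor gives

$$\operatorname{rank}(T)\le\operatorname{rank}\langle n,n,m\rangle. \tag{11}$$

### 2.3. An Approximate Flattening

For a tensor $X$ in the space (9), let $\Phi(X)$ be the block diagonal $\Delta\times\Delta$ matrix whose $j$th block has the entries

$$\Phi_j(X)_{(p,q),(p',q')}=\langle X,\ e_{pj}\otimes e_{qj}\otimes E_je_{p'q'}\rangle. \tag{12}$$

The test tensors in (12) are orthonormal, and $T$ is the sum of the diagonal ones. Therefore

$$\Phi(T)=I,\qquad \operatorname{tr}\Phi(X)=\langle T,X\rangle,\qquad \|\Phi(X)\|_F\le\|X\|_F. \tag{13}$$

The image of a rank one tensor can have high rank. However, (8) forces it to be close to a low rank matrix in nuclear norm. This yields our key inequality.

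**Lemma 2.** *We have $\|T\|_*=\|T\|_F^2=\Delta$. Moreover, let $X=[\![A,B,C]\!]$, let $\mathcal I$ be any set of column indices, and let $1\le s\le t$ be an integer. Then*

$$\langle T,X\rangle\le\sqrt{s|\mathcal I|}\,\|X\|_F+\frac5{\sqrt s}\sum_{i\in\mathcal I}\gamma_i+\sum_{i\notin\mathcal I}\gamma_i. \tag{14}$$

*Proof.* Consider one term $Z=U\otimes V\otimes W$. Its $j$th block is

$$\Phi_j(Z)=\operatorname{vec}(U_jV_j^T)\operatorname{vec}(E_j^TW)^T.$$

This block has rank at most one, and its nuclear norm is $\|U_j\|\|V_j\|\|E_j^TW\|_F$. Since

$$\sum_j\|U_j\|\|V_j\|\le\|U\|_F\|V\|_F \tag{15}$$

and $\|E_j^TW\|_F\le\|W\|_F$, we get $\|\Phi(Z)\|_*\le\|Z\|_F$. It follows that $\Delta=\|\Phi(T)\|_*\le\|T\|_*$. As (9) consists of $\Delta$ orthonormal terms, the first claim is proved.

Let $J$ consist of $s$ indices with the largest values of $\|E_j^TW\|_F$. By (8),

$$\sum_{j\in J}\|E_j^TW\|_F^2\le25\|W\|_F^2,$$

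so $\|E_j^TW\|_F\le5\|W\|_F/\sqrt s$ for all $j\notin J$. The blocks in $J$ have total rank at most $s$. By (15), the remaining blocks have total nuclear norm at most $5\|Z\|_F/\sqrt s$.

Apply this splitting to each term of $X$ with index in $\mathcal I$. We obtain $\Phi(X)=L+Q$, where

$$\operatorname{rank}(L)\le s|\mathcal I|,\qquad \|Q\|_*\le\frac5{\sqrt s}\sum_{i\in\mathcal I}\gamma_i+\sum_{i\notin\mathcal I}\gamma_i.$$

If $P$ is the orthogonal projection onto the range of $L$, then

$$\operatorname{tr}\Phi(X)=\operatorname{tr}(P\Phi(X))+\operatorname{tr}((I-P)Q)\le\|P\|_F\|\Phi(X)\|_F+\|Q\|_*.$$

Now (14) follows from (13) and $\|P\|_F^2\le s|\mathcal I|$. □

We may pad $T$ with zeros. This changes neither its rank nor its norms, and Lemma 2 remains valid because $\Phi$ ignores the added coordinates.

### 2.4. Short Factorizations

Next we show, by an explicit construction, that the rank of $T$ can be far below $\Delta$.

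**Lemma 3.** *Let $1\le s\le\sqrt D$ be an integer, and let $m$ be a multiple of $\binom{nD}{s-1}$. Then $T$ has a factorization of length at most $3\Delta/s$ and weight at most $(\sqrt s+3)\Delta$.*

*Proof.* Let $\Omega$ be the set of the $\ell=nD$ pairs $u=(p,j)$. Put $x_u=e_{pj}$, let $y_u\in\mathbb R^n$ be the $j$th coordinate vector, and let $z_u\in\mathbb R^n$ be column $p$ of $E_j$. The $x_u$ are orthonormal, and so are the matrices $y_u\otimes z_u$. The second and third spaces in (9) each consist of $m$ orthogonal copies of $\mathbb R^n$. Indicating the copy by a superscript, we have

$$T=\sum_{q=1}^m\sum_{u\in\Omega}x_u\otimes y_u^q\otimes z_u^q.$$

By splitting the copies into groups we may assume that $m=\binom{\ell}{s-1}$. We label the copies by the $(s-1)$-subsets $K$ of $\Omega$, and write $+$ and $-$ for adding and removing an element. For each $s$-subset $S$, form the rank one tensor

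$$Z_S=\Big(\sum_{u\in S}x_u\Big)\otimes\Big(\sum_{v\in S}y_v^{S-v}\Big)\otimes\Big(\sum_{w\in S}z_w^{S-w}\Big). \tag{16}$$

There are $\binom\ell s\le\Delta/s$ such tensors, each of norm $s^{3/2}$. Their total weight is at most $\sqrt s\,\Delta$.

Expand (16) and separate the three cases $u=v=w$, $u\ne v$ and $u=v\ne w$. This gives $\sum_SZ_S=(T-T_1)+T_2+T_3$, where

$$\begin{aligned}
T_1&=\sum_K\sum_{u\in K}x_u\otimes y_u^K\otimes z_u^K,\\
T_2&=\sum_K\Big(\sum_{u\in K}x_u\Big)\otimes Y_K, & Y_K&=\sum_{v\notin K}\ \sum_{w\in K+v}y_v^K\otimes z_w^{K+v-w},\\
T_3&=\sum_K\sum_{u\in K}x_u\otimes Y_{K,u}, & Y_{K,u}&=\sum_{w\notin K}y_u^{K+w-u}\otimes z_w^K.
\end{aligned}$$

The matrices $Y_K$ and $Y_{K,u}$ have rank at most $n$, because one of their two factors always lies in copy $K$.

The summands of $Y_K$ are orthonormal. For those with $w=v$ this was noted above. If $w\ne v$, the label $K+v-w$ differs from $K$ and determines the pair $(v,w)$. The summands of $Y_{K,u}$ are also orthonormal, since their first factors lie in different copies. Hence $\|Y_K\|_F^2\le s\ell$ and $\|Y_{K,u}\|_F^2\le\ell$.

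Factorize these matrices by their SVDs, and use $\|Y\|_*\le\sqrt n\|Y\|_F$. Then $T_2$ and $T_3$ each have weight at most

$$ms\sqrt{n\ell}=s\Delta/\sqrt D\le\Delta.$$

The weight of $T_1$ is $(s-1)m\le\Delta$. The total length of the three corrections is at most

$$(s-1)m+nm+(s-1)nm\le2snm=2s\Delta/D\le2\Delta/s.\qquad\square$$

The last two lemmas match up to constants. By (14), a factorization of $T$ of length at most $\Delta/(4s)$, where $s\le t$, has weight at least $\sqrt s\,\Delta/10$. Whenever Lemma 3 applies with $12s$ in place of $s$, there is such a factorization of weight at most $7\sqrt s\,\Delta$.

## 3. Main Theoretical Results

Our first result shows that the elementary bound in Lemma 1(d) cannot be improved by assuming that the tensor has low rank.

**Theorem 1.** *Let $0<\alpha\le\beta$ and $0<\epsilon<1$. There are a tensor $X\ne0$ and an integer $k$, with*

$$\operatorname{rank}(X)\le\epsilon k,\qquad k\beta^2\le\epsilon\alpha\|X\|_*, \tag{17}$$

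*such that every $h$ with $a_1\ge\alpha$ and $a_{k+1}+2\sqrt{b_{k+1}}\ge\beta$ satisfies*

$$\mathcal R_h(X)\ge(1-\epsilon)\beta\|X\|_*. \tag{18}$$

*In particular, for constant weights $a>0$ and $b\ge0$,*

$$\sup_{X\ne0}\frac{\mathcal R_h(X)}{a\|X\|_*+b\operatorname{rank}(X)}=1+\frac{2\sqrt b}{a}, \tag{19}$$

*where the supremum is over tensors of all sizes.*

As a non-separable example, take $b_i\equiv0$, with $a_i=\alpha$ for $i\le k$ and $a_i=\beta$ for $i>k$. By (2), a matrix of rank at most $k$ is charged $\alpha$ times its nuclear norm. The tensor in Theorem 1 has rank at most $\epsilon k$, yet it is charged almost $\beta$ times its nuclear norm. By Lemma 1(d), no tensor is charged more than $\beta$ times its nuclear norm.

Our second result describes the dependence on the dimension. Here $\omega$ is the exponent of matrix multiplication.

**Theorem 2.**

*(a) Let $0<c<1/8$ and $0<\epsilon<1$. For all sufficiently large $d$ there is a tensor $T\neq0$, with smallest side $d$ and other sides polynomial in $d$, with the following two properties.*

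- *Every $X=[\![A,B,C]\!]$ of length at most $d^c\operatorname{rank}(T)$ and weight at most $d^c\|T\|_*$ satisfies*

$$\|X-T\|_F^2\ge(1-\epsilon)\|T\|_F^2. \tag{20}$$

- *There are constant weights $a,b>0$, depending on $d$, for which $\mathcal R_h(T)\ge d^c\,\mathcal H(T)$.*

*(b) The same holds with $T$ of size $d\times d\times d$ if $0<c<(3-\omega)/10$, and in particular for $c=1/16$.*

*(c) Every tensor $X$ with smallest side $d$ has a factorization of length at most $2d\operatorname{rank}(X)$ and weight at most $2\|X\|_*$. Hence $\mathcal R_h(X)\le2d\,\mathcal H(X)$ for all constant weights.*

Part (c) is a standard sampling estimate, included for comparison. Parts (a) and (b) also show that (2) cannot be repaired by a suitable definition of tensor singular values.

**Corollary 1.** *Let $T$ be as in Theorem 2(a) or (b). If a vector $\boldsymbol\sigma$ and a number $\Lambda\geq1$ satisfy*

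$$\Lambda^{-1}r_h(\boldsymbol\sigma)\le\mathcal R_h(T)\le\Lambda\, r_h(\boldsymbol\sigma)$$

*for all $h$ with constant weights, then $\Lambda\ge d^{c/2}$.*

### 3.1. Theoretical Background

Let $G$ be an $n\times p$ matrix, $p\le n$, with independent standard Gaussian entries. By [4, Theorem II.13], each of the events

$$\sigma_{\max}(G)>\sqrt n+\sqrt p+x,\qquad \sigma_{\min}(G)<\sqrt n-\sqrt p-x$$

has probability at most $e^{-x^2/2}$ for $x>0$.

The usual union bound now gives (8). Draw independent Gaussian matrices $G_1,\dots,G_n\in\mathbb R^{n\times D}$. For $|J|=t$ the concatenation $[G_j]_{j\in J}$ is $n\times n$, and its norm exceeds $\frac52\sqrt n$ with probability at most $e^{-n/8}$. Since $\sqrt D\le\sqrt n/4$, we have $\sigma_{\min}(G_j)<\frac12\sqrt n$ with probability at most $e^{-n/32}$. By (7), the probability that any of these events occurs is at most

$$n^te^{-n/8}+ne^{-n/32}\le e^{-n/16}+n^{-7}<1.$$

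If none of them occurs, the matrices $E_j=G_j(G_j^TG_j)^{-1/2}$ satisfy (8).

Two results on matrix multiplication are used, and only for the exponents in Theorem 2. The first is

$$\operatorname{rank}\langle n,n,n\rangle\le n^{\omega+o(1)},\qquad \omega<2.372, \tag{21}$$

see [1]. The second is due to Lotti and Romani [11]. For every $\eta>0$ there is an integer $\mu\ge2$ such that, for all large $n$,

$$\operatorname{rank}\langle n,n,n^\mu\rangle\le n^{\mu+1+\eta}. \tag{22}$$

Both statements hold over $\mathbb R$. The recently announced bound $\omega\le9/4$ [12] would give every $c<3/40$ in Theorem 2(b). We do not rely on it.

### 3.2. Proof of Theorem 1

Put $\delta=\epsilon/6$, choose $t\ge16$ so large that $5\beta/(\alpha\sqrt t)\le\delta$, and let $\tau=\delta^3\beta/t$. We take

$$X=\tau T,\qquad k=\lceil\operatorname{rank}(T)/\epsilon\rceil.$$

By Lemma 2, $\|X\|_*=\tau\Delta$. With $t$ fixed, Lemma 3 with $s=\lfloor\sqrt D\rfloor$ makes $\operatorname{rank}(T)/\Delta$ arbitrarily small for large $D$ and suitable $m$. We can therefore choose $D$ and $m$ so that (7) and (17) hold.

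Let $h$ be as in the theorem, and consider any factorization of $X$. We may assume that $r_h(\boldsymbol\gamma)\le\beta\tau\Delta$, since otherwise there is nothing to prove. Lemma 1(a), Lemma 1(b) and (17) give

$$\sum_i\gamma_i\le\frac\beta\alpha\tau\Delta,\qquad \sum_i\psi_\beta(\gamma_i)\le r_h(\boldsymbol\gamma)+\frac\epsilon4\beta\tau\Delta\le2\beta\tau\Delta. \tag{23}$$

Let $\mathcal I=\{i:\gamma_i>\delta\beta\}$ be the set of large terms. For $i\in\mathcal I$ we have $\psi_\beta(\gamma_i)\ge\delta\beta^2/2$. Hence

$$|\mathcal I|\le\frac{4\tau\Delta}{\delta\beta}=\frac{4\delta^2\Delta}{t}.$$

Now apply (14) with $s=t$. Since $\langle T,X\rangle=\tau\Delta$ and $\|X\|_F=\tau\sqrt\Delta$, we obtain

$$\tau\Delta\le2\delta\tau\Delta+\frac{5\beta}{\alpha\sqrt t}\tau\Delta+\sum_{i\notin\mathcal I}\gamma_i.$$

The small terms therefore have total weight at least $(1-3\delta)\tau\Delta$. Each of them satisfies $\psi_\beta(\gamma_i)\ge(1-\delta)\beta\gamma_i$. Inserting this in (23) gives

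$$r_h(\boldsymbol\gamma)\ge\Big((1-\delta)(1-3\delta)-\frac\epsilon4\Big)\beta\tau\Delta\ge(1-\epsilon)\beta\tau\Delta,$$

which proves (18).

For (19), take $\alpha=a$ and $\beta=a+2\sqrt b$. Since $b\le\beta^2$, (17) implies $b\operatorname{rank}(X)\le\epsilon a\|X\|_*$. The ratio in (19) is then at least $\frac{1-\epsilon}{1+\epsilon}\cdot\frac\beta a$, and we let $\epsilon\to0$. The reverse inequality follows by applying Lemma 1(d) to a factorization of minimal weight. □

### 3.3. Proof of Theorem 2

We first combine Lemmas 1 and 2 into a bound that includes a data term.

**Lemma 4.** *Let $\tau>0$, and let $h$ have constant weights $a\ge0$ and $b=t\tau^2$. Then every $X=[\![A,B,C]\!]$ satisfies*

$$r_h(\boldsymbol\gamma)+\|X-\tau T\|_F^2\ge\tau^2\Delta+\Big(a-\frac{10\tau}{\sqrt t}\Big)\sum_i\gamma_i. \tag{24}$$

*Proof.* Let $\mathcal I=\{i:\gamma_i>\sqrt b\}$. By Lemma 1(c),

$$r_h(\boldsymbol\gamma)\ge a\sum_i\gamma_i+b|\mathcal I|+\sqrt b\sum_{i\notin\mathcal I}\gamma_i.$$

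Expand the data term and use (14) with $s=t$. Since $\|X\|_F^2-2\tau\sqrt{t|\mathcal I|}\,\|X\|_F\ge-t\tau^2|\mathcal I|$, we get

$$\|X-\tau T\|_F^2\ge\tau^2\Delta-b|\mathcal I|-\frac{10\tau}{\sqrt t}\sum_i\gamma_i-2\tau\sum_{i\notin\mathcal I}\gamma_i.$$

Add the two inequalities and note that $\sqrt b\ge2\tau$. □

*Proof of Theorem 2.* Take $\tau=1$, $a=10/\sqrt t$ and $b=t$. Then

$$\mathcal H(T)=\xi\Delta,\qquad \xi=\frac{10}{\sqrt t}+\frac{t\operatorname{rank}(T)}{\Delta}. \tag{25}$$

Lemma 4 with $X=T$ shows that $\mathcal R_h(T)\ge\Delta$. If a factorization obeys the two budgets in (a), then $r_h(\boldsymbol\gamma)\le h(\boldsymbol\gamma)\le d^c\xi\Delta$, and Lemma 4 gives

$$\|X-T\|_F^2\ge(1-d^c\xi)\Delta.$$

Both properties in (a) therefore follow once we choose the parameters so that $d^c\xi\to0$. In both choices below, $t$ and $D$ grow polynomially in $d$, so (7) holds for large $d$. We pad $T$ with zeros to the required size.

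*(a)* Fix $c<c'<1/8$ and $0<\eta<1/2-4c'$, and take $\mu$ from (22). Let

$$t=\lceil d^{2c'}\rceil,\qquad D=\lfloor\sqrt{d/t}\rfloor,\qquad m=n^\mu.$$

The first side of $T$ is $nD=tD^2\le d$. For large $d$, the other two lie between $d$ and $d^{\mu+1}$. By (11) and (22), $\operatorname{rank}(T)/\Delta\le n^\eta/D\le d^\eta/D$. Hence

$$d^c\xi=O\big(d^{c-c'}+d^{c+3c'+\eta-1/2}\big)\to0.$$

*(b)* Fix $c<c'<(3-\omega)/10$, and let

$$t=\lceil d^{2c'}\rceil,\qquad D=\lfloor\sqrt d/t\rfloor,\qquad m=n.$$

All sides of $T$ are at most $n^2\le d$. Moreover, $n\sim\sqrt d$ and $\Delta=n^3/t$. By (11) and (21),

$$d^c\xi\le10\,d^{c-c'}+d^{c+4c'-(3-\omega)/2+o(1)}\to0.$$

*(c)* We use Maurey's sampling argument [14]. Let $X\ne0$, and suppose that the first side is the smallest. The second factors of a shortest factorization span a space of dimension at most $\operatorname{rank}(X)$. We may replace the second space by this span, since orthogonal projection does not increase weights. Every tensor in the reduced space is then a sum of at most $N=d\operatorname{rank}(X)$ fibres in the third direction, and these are mutually orthogonal rank one terms.

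A factorization of minimal weight expresses $X$ as $\|X\|_*\,\mathbb EZ$, where $Z$ is a random rank one tensor of unit norm. Let $Y$ be $\|X\|_*$ times the mean of $N$ independent copies of $Z$. Then $Y$ has a factorization of length $N$ and weight $\|X\|_*$, and

$$\mathbb E\|X-Y\|_F^2\le\|X\|_*^2/N.$$

Fix an outcome that meets this bound. By the Cauchy–Schwarz inequality, the fibres of $X-Y$ have total weight at most $\sqrt N\|X-Y\|_F\le\|X\|_*$. Together with the terms of $Y$, they form the required factorization. The bound on $\mathcal R_h$ follows from $r_h\le h$. □

*Proof of Corollary 1.* The choice $a=1$, $b=0$ gives $\|\boldsymbol\sigma\|_1\le\Lambda\|T\|_*$. For $a=0$ and sufficiently small $b>0$, Lemma 1(c) gives $r_h(\boldsymbol\sigma)=b\operatorname{card}(\boldsymbol\sigma)$, while $\mathcal R_h(T)\le b\operatorname{rank}(T)$. Thus $\operatorname{card}(\boldsymbol\sigma)\le\Lambda\operatorname{rank}(T)$. For the weights in Theorem 2 we conclude that

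$$d^c\,\mathcal H(T)\le\mathcal R_h(T)\le\Lambda h(\boldsymbol\sigma)\le\Lambda^2\,\mathcal H(T).\qquad\square$$

## 4. Application to Tensor Denoising

The gap also changes the solutions of estimation problems. Given a tensor $M$, we compare the intended objective

$$F(X)=a\|X\|_*+b\operatorname{rank}(X)+\|X-M\|_F^2 \tag{26}$$

with its trilinear formulation

$$r_h(\boldsymbol\gamma)+\big\|[\![A,B,C]\!]-M\big\|_F^2. \tag{27}$$

**Theorem 3.** *Let $h$ have constant weights $a,b>0$, and suppose that $\kappa=\sqrt b/a>16$. There is a tensor $M\ne0$ such that*

$$F(M)\le\frac4{\sqrt\kappa}F(0),$$

*while $A=B=C=0$ is the unique global minimizer of (27), for every number of columns.*

*Proof.* Let $t=\lfloor10\kappa\rfloor+1$, $\tau=\sqrt{b/t}$ and $M=\tau T$. Then $10\tau/\sqrt t=10\sqrt b/t<a$. By Lemma 4, the objective (27) is strictly larger than $\tau^2\Delta=\|M\|_F^2$ unless $\boldsymbol\gamma=0$. It equals $\|M\|_F^2$ at the zero factors. On the other hand,

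$$\frac{F(M)}{F(0)}=\frac{a\tau\Delta+b\operatorname{rank}(T)}{\tau^2\Delta}=\frac{\sqrt t}{\kappa}+\frac{t\operatorname{rank}(T)}{\Delta}.$$

The first term on the right is at most $\sqrt{11/\kappa}$. By Lemma 3, the second can be made arbitrarily small with $t$ fixed. □

The matrix theory in [2, 19] guarantees the correct global minimizers when the measurement operator satisfies $\|\mathcal A\|<1$. This assumption does not help here. Multiply both data terms by $\theta^2$, where $0<\theta<1$, which corresponds to $\mathcal A=\theta I$. Since $r_h\ge0$, zero remains the only minimizer of (27), whereas $F(M)\le4\theta^{-2}\kappa^{-1/2}F(0)$. The failure concerns global minimizers, so neither a better optimizer nor additional columns can remove it.

## 5. Conclusions

The bilinear identity (2) has no constant factor extension to three factors. For constant weights with $a>0$, the worst case ratio of the trilinear penalty to the intended one is exactly $1+2\sqrt b/a$. Moreover, some tensors have no factorization, exact or approximate, that is close to optimal in both length and weight.

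Two exponents remain undetermined. In terms of the smallest side, the worst ratio lies between $d^{1/8-o(1)}$ and $2d$. For denoising with $\kappa>16$, the worst ratio of the optimal values of (27) and (26) is at least $\sqrt\kappa/4$ by Theorem 3, and at most $1+2\kappa$ by (19). Our results concern penalties on the norms of the rank one terms. Sums of squared column norms scale differently for three factors and are not covered.
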